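# Polynomial-Time Community Detection in Sparse Hypergraphs and the Fixed Points of Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation is conjectured to be the most accurate efficient algorithm for sparse stochastic block models. We prove an unconditional theorem about all polynomial-time algorithms. In the symmetric two-block hypergraph model, for every hyperedge size and all distinct positive connection parameters, the best overlap attainable in polynomial time is the overlap of some fixed point of density evolution. The same holds for the accuracy in every sparse uniform block model with positive parameters, graphs included, if algorithms may see O(log n) random labels.

We then classify the fixed points of the two-block model when the hyperedge size d and the degree are large and the signal-to-noise ratio lies in (1/d, 1+1/d²], a range containing the Kesten–Stigum threshold. There the best polynomial-time overlap equals that of belief propagation below one critical value, and the information-theoretic optimum above it. Hence an algorithm that beats belief propagation by any constant margin yields optimal recovery at slightly larger degree. We do not locate the critical value.

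## 1 Introduction

Community detection asks for the hidden groups in a network. When interactions involve more than two individuals, the network is a hypergraph, and the standard benchmark is the hypergraph stochastic block model (HSBM). At bounded average degree some labels cannot be recovered. The basic question is how many can be, and how many of those can be found efficiently.

Statistical physics proposes an answer [1, 5]. The accuracy of belief propagation (BP) follows a recursion on probability measures called *density evolution*. This recursion may have several fixed points. Efficient algorithms are predicted to stop at the one reached from almost no information, while exhaustive search may reach a better one.

In this paper we prove one half of this prediction: the best efficient algorithms stop exactly at a fixed point. The other half, which fixed point it is, remains open.

### 1.1 The stochastic block model for hypergraphs

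Fix integers $d,q\ge2$, a positive probability vector $\pi$ on $[q]$, and a symmetric function $\psi:[q]^d\to(0,\infty)$. Draw labels $\sigma_1,\dots,\sigma_n$ independently from $\pi$. Given the labels, include each $d$-set $e\subset[n]$ in the hypergraph $H$ independently with probability $\psi(\sigma_e)/\binom n{d-1}$.

In the *two-block model* the labels are uniform on $\{\pm1\}$, and $\psi$ equals $a$ on constant tuples and $b\ne a$ on all others. Put

$$\alpha=(d-1)\frac{a+(2^{d-1}-1)b}{2^{d-1}},\qquad \beta=(d-1)\frac{a-b}{2^{d-1}},\qquad \lambda=\frac\beta\alpha,\qquad s=\frac{\beta^2}{\alpha}.$$

For fixed $\lambda$, the signal-to-noise ratio $s$ is proportional to the degree. For fixed $s$, small $|\lambda|$ means large degree.

Angelini et al. [1] conjectured a detection transition at the Kesten–Stigum threshold $s=1$. For $s>1$, a polynomial-time algorithm has overlap bounded away from zero with probability tending to one (Pal and Zhu [16]; Stephan and Zhu [20, Theorem 3]). Zhang, Suter, Truong and Gilani [22] used loose cycles to test for communities and to estimate $a,b$ in this regime. They conjectured that reconstruction is impossible for $s\le1$.

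For $a>b$, that conjecture holds when $d\le5$ [9, 11], and fails at large degree when $d\ge7$ [10]. The estimator in [10] is an exhaustive search, so the conjecture survives as a statement about efficient algorithms. Ricci-Tersenghi et al. [17] also predict phases in which BP recovers something but is not optimal.

We now define density evolution. Let $r=d-1$ and let $\mathcal S$ be the simplex of probability vectors on $[q]$. For $\boldsymbol\mu=(\mu_1,\dots,\mu_r)\in\mathcal S^r$, put

$$w_c(\boldsymbol\mu)=\sum_{c_1,\dots,c_r}\psi(c,c_1,\dots,c_r)\prod_i\mu_i(c_i),\qquad D_c=w_c(\pi,\dots,\pi).$$

The BP update $U(\boldsymbol\mu^1,\dots,\boldsymbol\mu^k)\in\mathcal S$ has $c$-th coordinate proportional to $\pi_ce^{-D_c}\prod_jw_c(\boldsymbol\mu^j)$. For a probability measure $\nu$ on $\mathcal S$, define the finite measure $T\nu$ by

$$\int\varphi\,dT\nu=\sum_{k\ge0}\sum_c\frac{\pi_ce^{-D_c}}{k!}\int\varphi\big(U(\boldsymbol\mu^1,\dots,\boldsymbol\mu^k)\big)\prod_{j=1}^kw_c(\boldsymbol\mu^j)\,d\nu^{\otimes rk}.\tag{1}$$

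The map $T$ is weakly continuous. If $\nu$ has mean $\pi$, it is the law of the posterior of a label given some noisy observation. Then $T\nu$ is the law of the posterior at the root of a Poisson hypertree of depth one whose leaves are observed in that way.

A *fixed point* is a probability measure $\nu$ with mean $\pi$ and $T\nu=\nu$. Its accuracy is $V(\nu)=\int\max_c\mu(c)\,d\nu$. In the two-block model we identify $\mu$ with $m=\mu(+1)-\mu(-1)$ and write

$$O(\nu)=\int|m|\,d\nu=2V(\nu)-1,\qquad X(\nu)=\int m^2\,d\nu .$$

The point mass at $m=0$ is the *trivial* fixed point.

### 1.2 Main results

An *algorithm* is a randomised polynomial-time algorithm with input $H$. A *seeded algorithm* may also draw $O(\log n)$ independent uniform vertices, called seeds, and see their labels. A labelling $\tau$ has accuracy $\mathrm{acc}(\tau)=\frac1n|\{v:\tau_v=\sigma_v\}|$. In the two-block model it has overlap $|\frac1n\sum_v\tau_v\sigma_v|$.

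A level $\theta$ of accuracy or overlap is *attainable* by a class of estimators if, for every $\eta>0$, some member of the class reaches $\theta$ with probability at least $1-\eta$ for all large $n$. The estimator, and its running time, may depend on $\theta$, $\eta$ and the model. We consider three suprema of attainable levels:

- $\kappa_{\rm seed}$, for the accuracy of seeded algorithms;
- $\kappa_{\rm P}$, for the overlap of algorithms without seeds;
- $\kappa_*$, for the overlap of arbitrary estimators, without seeds or time limit.

**Theorem 1.1.**

*(1) In every model of Section 1.1, $\kappa_{\rm seed}=V(\nu)$ for some fixed point $\nu$.*

*(2) In the two-block model, $\kappa_{\rm P}=O(\nu)$ for some fixed point $\nu$.*

*Both statements remain true if all algorithms have access to an arbitrary fixed oracle.*

Thus an algorithm whose performance is not that of a fixed point can always be improved, on the same model, to any level below the next fixed-point value.

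Let $\nu_\delta$ be the uniform law on $\{\pm\delta\}$. The overlap of BP is $\kappa_{\rm BP}=\lim_{t\to\infty}O(T^t\nu_\delta)$ for small $\delta>0$. In the range of the next theorem, we show that this limit exists and is the same for all sufficiently small $\delta$.

**Theorem 1.2.** *There is $d_0$, and for each $d\ge d_0$ there is $\lambda_0(d)>0$, with the following property. Consider the two-block model with $d\ge d_0$ and $0<|\lambda|\le\lambda_0(d)$ fixed, and let $s$ range over $(1/d,\,1+1/d^2]$.*

*(1) We have $\kappa_{\rm BP}=0$ for $s\le1$ and $0<\kappa_{\rm BP}\le\sqrt2/d$ for $s>1$, whereas $\kappa_*\ge1-2^{-d}$.*

*(2) There is $s_c=s_c(d,\lambda)\in[1/d,\infty]$ such that*

$$\kappa_{\rm P}=\kappa_{\rm BP}\quad\text{if }s<s_c,\qquad\qquad \kappa_{\rm P}=\kappa_*\quad\text{if }s>s_c .$$

In this range, a single number determines the optimal polynomial-time overlap at every $s\ne s_c$. Beating BP by any constant is therefore as hard as optimal recovery, up to an arbitrarily small increase in degree. Section 5 draws the consequences for the conjecture of [1, 22].

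For the exact posterior, fixed-point descriptions are known from Montanari [13], Coja-Oghlan et al. [4], and Dominguez and Mourrat [7]. Evidence on efficient algorithms has concerned restricted classes, such as first-order methods [3] and low-degree polynomials [14, 19], or has assumed a low-degree conjecture [6]. We know of no earlier fixed-point theorem for all polynomial-time algorithms.

Local iteration has long been used to improve a rough estimate [2, 15]. That method needs an estimate in the basin of a better fixed point, and below the threshold BP erases sufficiently weak estimates [10]. Theorem 1.1 has no such restriction.

The proof shows that a nearly optimal efficient estimator behaves like a posterior. No efficient test can distinguish the true labels of a few random vertices from independent draws from its output. This is all the independence that the cavity argument of [4, 13] needs. To establish it we adapt two ideas from complexity theory: the energy argument behind regularity and multicalibration [12, 21], and the hybrid argument in Levin's proof of the XOR lemma [8].

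Section 2 states two structural theorems and deduces the main results. Sections 3 and 4 prove the structural theorems. Section 5 discusses non-reconstruction, and Section 6 concludes.

## 2 The distribution of optimal estimates

Write $\nu\preceq\nu'$ if $\int\varphi\,d\nu\le\int\varphi\,d\nu'$ for all continuous convex $\varphi$. By Blackwell's theorem, this means that the observation described by $\nu$ can be simulated from the one described by $\nu'$. In particular, $T$ preserves $\preceq$.

**Theorem 2.1.** *Every infinite set of positive integers has an infinite subset $\mathcal N$, with an associated random fixed point $\boldsymbol\nu$, such that the following hold for every $\theta$ as $n\to\infty$ in $\mathcal N$.*

*(1) Every seeded algorithm has $\limsup\mathbb P(\mathrm{acc}\ge\theta)\le\mathbb P(V(\boldsymbol\nu)\ge\theta)$.*

*(2) The supremum of $\liminf\mathbb P(\mathrm{acc}\ge\theta)$ over seeded algorithms is at least $\mathbb P(V(\boldsymbol\nu)>\theta)$.*

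*(3) Suppose that two models have the same prior and weights $\psi=\rho\psi'$, with $\rho\in(0,1)$ rational. Then one set $\mathcal N$ serves both, and their random fixed points can be coupled so that $\boldsymbol\nu\preceq\boldsymbol\nu'$ almost surely.*

**Theorem 2.2.** *Consider the two-block model with $d\ge d_0$, $0<|\lambda|\le\lambda_0(d)$ and $s\in I:=[1/d,\,1+1/d^2]$.*

*(1) For all small $\delta>0$, $T^t\nu_\delta$ converges to the same fixed point $\nu_{\rm BP}$. It is trivial for $s\le1$, and $0<X(\nu_{\rm BP})\le2/d^2$ for $s>1$. Every nontrivial fixed point dominates it.*

*(2) Exactly one fixed point $\nu_{\rm top}$ has $X\ge1/2$. It dominates all fixed points, and $X(\nu_{\rm top})\ge1-2^{-d}$.*

*(3) Let $\nu$ be a fixed point at $s$ that is neither trivial nor $\nu_{\rm BP}$. If $s<s'\in I$ and $\nu'\succeq\nu$ is a fixed point at $s'$, then $\nu'=\nu_{\rm top}(s')$.*

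The next lemma removes the seeds by cross-validation, a standard device (see, for example, [6]).

**Lemma 2.3.** *In the two-block model, $\kappa_{\rm P}=2\kappa_{\rm seed}-1$. For fixed $d$ and $\lambda$, this quantity is nondecreasing in $s$.*

*Proof.* Seeds allow us to choose the better global sign of a labelling, so $2\kappa_{\rm seed}-1\ge\kappa_{\rm P}$.

For the converse, hold out each hyperedge with probability $n^{-2/3}$. Given $\sigma$, the retained hypergraph has squared Hellinger distance $O(n\cdot n^{-4/3})=o(1)$ from the original. Run a seeded algorithm on it with every possible assignment of labels to the seeds. This gives polynomially many labellings, one of which comes from the true assignment.

For a labelling $\tau$ with mean $\bar\tau$, set

$$Y(\tau)=\sum_{e\text{ held out}}\ \sum_{\{u,v\}\subset e}(\tau_u-\bar\tau)(\tau_v-\bar\tau).$$

Condition on the list, on the retained hypergraph, and on a label vector with mean $o(1)$. Every $d$-set that was not retained is held out independently, with $(1+o(1))n^{-2/3}$ times its original probability. The original probabilities of the $d$-sets containing $u$ and $v$ sum to $(\alpha+\beta\sigma_u\sigma_v+o(1))/n$. The $O(n)$ retained sets change the mean of $Y(\tau)$ by $o(1)$. Therefore

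$$\mathbb EY(\tau)=\frac\beta2\,n^{1/3}\Big(\frac1n\sum_v\tau_v\sigma_v\Big)^2+o(n^{1/3}).$$

By Bernstein's inequality and a union bound, with high probability all the scores are within $n^{1/4}$ of their means. Maximising $|Y(\tau)|$ thus selects the largest overlap up to $o(1)$.

For monotonicity, let $s<s'$. Given an input at $s'$, keep each hyperedge with probability $j/n$, for each $j\le n$ in turn. One of the resulting hypergraphs is within $o(1)$ in total variation of the model at $s$, jointly with $\sigma$. Run a seeded algorithm on all of them with common seeds. Then use $O(\log n)$ fresh seeds to select the best output, up to any prescribed constant error. ∎

*Proof of Theorem 1.1.* By Theorem 2.1(1), every random fixed point furnished by that theorem satisfies

$$V(\boldsymbol\nu)\ge\kappa_{\rm seed}\quad\text{almost surely}.\tag{2}$$

Let $\theta>\theta'>\kappa_{\rm seed}$. There is $\eta>0$ such that every seeded algorithm has $\mathbb P(\mathrm{acc}\ge\theta')<1-\eta$ for infinitely many $n$.

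Enumerate the seeded algorithms. Running the first $j$ of them and selecting the best output with fresh seeds is again a seeded algorithm. Hence there are $n_1<n_2<\cdots$ such that, at size $n_j$, each of the first $j$ algorithms has $\mathbb P(\mathrm{acc}\ge\theta)\le1-\eta/2$. By Theorem 2.1(2), every random fixed point obtained from the set $\{n_j\}$ satisfies

$$\mathbb P(V(\boldsymbol\nu)\le\theta)>0.\tag{3}$$

By (2) and (3), some fixed point has accuracy in $[\kappa_{\rm seed},\theta]$. The fixed points form a compact set and $V$ is continuous, so letting $\theta\downarrow\kappa_{\rm seed}$ proves (1). Lemma 2.3 then gives (2).

Here and in Section 3, algorithms are only enumerated and called as subroutines. All these arguments therefore hold relative to any oracle. ∎

*Proof of Theorem 1.2.* The bounds on $\kappa_{\rm BP}$ follow from Theorem 2.2(1) and $X\le O\le\sqrt X$. For $s>1$ we have $\kappa_{\rm P}>0$ by [16, 20]. Theorems 1.1 and 2.2(1) then give $\kappa_{\rm P}\ge\kappa_{\rm BP}$ throughout $I$.

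We claim that, for $s<s'$ in $I$,

$$\kappa_{\rm P}(s)>\kappa_{\rm BP}(s)\quad\Longrightarrow\quad\kappa_{\rm P}(s')=O(\nu_{\rm top}(s')).\tag{4}$$

Choose $s''\in(s,s']$ with $s/s''$ rational, and let $\theta>\kappa_{\rm seed}(s'')$. Apply Theorem 2.1(3) to the models at $s$ and $s''$, starting from a set of sizes for which (3) holds at $s''$. We obtain $\boldsymbol\nu\preceq\boldsymbol\nu''$.

By (2), $O(\boldsymbol\nu)>\kappa_{\rm BP}(s)$ almost surely. Theorem 2.2(3) gives $\boldsymbol\nu''=\nu_{\rm top}(s'')$, so (3) gives $V(\nu_{\rm top}(s''))\le\theta$. Letting $\theta$ decrease and using Lemma 2.3, we find

$$\kappa_{\rm P}(s')\ge\kappa_{\rm P}(s'')\ge1-2^{-d}.$$

The fixed point given by Theorem 1.1 at $s'$ therefore has $X\ge O^2\ge1/2$. It equals $\nu_{\rm top}(s')$, which proves (4).

Next we identify $\kappa_*$. Put countably many estimators witnessing $\kappa_*$ into one oracle. Theorem 1.1, relative to this oracle, shows that $\kappa_*\le O(\nu_{\rm top})$.

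For the reverse inequality we use [10, Theorem 4(i)]. For fixed $d$ and $\epsilon>0$ and all sufficiently large degrees, some estimator attains a positive overlap whenever

$$\frac{s}{d-1}\ge\frac{2d\log2}{2^{d-1}-1}+\epsilon .$$

For $d$ large and $\lambda$ small, this applies at $s=1/d$, where $\kappa_{\rm BP}=0$. Apply (4) relative to an oracle for this estimator. It gives $\kappa_*=O(\nu_{\rm top})\ge1-2^{-d}$ for all $s>1/d$ in $I$, which completes (1).

Finally, let $s_c$ be the infimum of those $s\in I$ for which $\kappa_{\rm P}(s)>\kappa_{\rm BP}(s)$, with $\inf\emptyset=\infty$. Statement (2) follows from (4). ∎

## 3 Building blocks for proving Theorem 2.1

We write $\operatorname{avg}$ for a uniform average over vertices or tuples of vertices, and $e_c$ for the $c$-th unit vector in $\mathbb R^q$.

A *field* is the output $z=(z_v)_{v\in[n]}$ of a seeded algorithm, where the vectors $z_v\in\mathbb R^q$ are bounded by a constant. Fields that appear together are produced by one seeded algorithm, and may share coins and seeds. When a computation involves real constants or continuous functions, it uses rational or polynomial approximations. The resulting errors can be made arbitrarily small, and we suppress them.

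The risk of a field is

$$R_n(z)=\mathbb E\operatorname{avg}_v|z_v-e_{\sigma_v}|^2 .$$

There are countably many algorithms, so we may pass to a subsequence along which every $R_n(z)$ has a limit $R(z)$. All limits in $n$ below are taken along this subsequence.

Let $R^*=\inf_zR(z)$. Call a field $m$ *$\varepsilon$-optimal* if it takes values in $\mathcal S$ and $R(m)\le R^*+\varepsilon$. Such fields exist for every $\varepsilon>0$, because projection onto $\mathcal S$ does not increase the risk. The infimum runs over all polynomial running times, so a competitor to $m$ may call $m$ polynomially many times.

**Lemma 3.1.** *Let $m$ and $m'$ be $\varepsilon$-optimal, and let $z$ be a field with $|z_v|\le1$. Then*

$$\limsup\mathbb E\big|\operatorname{avg}_vz_v\cdot(e_{\sigma_v}-m_v)\big|\le\sqrt\varepsilon,\qquad\limsup\mathbb E\operatorname{avg}_v|m_v-m'_v|^2\le4\varepsilon .$$

*Proof.* Let $Y$ be the average in the first inequality. Estimate $Y$ from $\lceil\log n\rceil$ fresh seeds, and let $\chi$ be the sign of the estimate. Then $\mathbb E\chi Y=\mathbb E|Y|-o(1)$. For rational $t>0$, the field $m+t\chi z$ has risk at most $R_n(m)-2t\,\mathbb E|Y|+t^2+o(1)$. Hence $2t\limsup\mathbb E|Y|\le\varepsilon+t^2$. Let $t\to\sqrt\varepsilon$.

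The second inequality follows from

$$\mathbb E\operatorname{avg}_v|m_v-m'_v|^2=2R_n(m)+2R_n(m')-4R_n\Big(\frac{m+m'}2\Big).\qquad∎$$

The next lemma replaces the conditional independence of distant labels. For $\mathbf v\in[n]^K$, write $\sigma_{\mathbf v}=(\sigma_{v_1},\dots,\sigma_{v_K})$.

**Lemma 3.2.** *Fix $K$. Suppose that a seeded algorithm outputs an $\varepsilon$-optimal field $m$ and a table $A:[n]^K\times[q]^K\to[-1,1]$. Then*

$$\limsup\mathbb E\Big|\operatorname{avg}_{\mathbf v}\Big[A(\mathbf v,\sigma_{\mathbf v})-\sum_{\mathbf c\in[q]^K}A(\mathbf v,\mathbf c)\prod_{i=1}^Km_{v_i}(c_i)\Big]\Big|\le K\sqrt{q\varepsilon}.$$

*Proof.* Define $z^i_v(c)$ as the mean of $A(\mathbf v,\mathbf c)$ under the following choices:

- $(v_i,c_i)=(v,c)$, and the other vertices are independent and uniform;
- $c_j=\sigma_{v_j}$ for $j<i$;
- $c_j$ is drawn independently from $m_{v_j}$ for $j>i$.

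The average in the lemma telescopes to $\sum_{i=1}^K\operatorname{avg}_vz^i_v\cdot(e_{\sigma_v}-m_v)$.

The unknown labels enter the definition of $z^i$ only through an average over $(v_1,\dots,v_{i-1})$. Replace this average by an average over $\lceil\log n\rceil$ independent tuples of fresh seeds. The result is a field $\hat z^i$ with $|\hat z^i_v|\le\sqrt q$, and $\mathbb E|\hat z^i_v-z^i_v|^2\le q/\log n$ for every $v$. Apply Lemma 3.1 to each $\hat z^i/\sqrt q$. ∎

Let $u$ be a uniform vertex, and let $H^u$ be $H$ with all hyperedges at $u$ deleted.

**Lemma 3.3.** *The law of $(H^u,\sigma,u)$ has bounded density with respect to that of $(H,\sigma,u)$. The laws of $(H^u,\sigma)$ and $(H,\sigma)$ are at total variation distance $o(1)$.*

*Proof.* The first density is

$$J_u=\frac{\mathbf 1\{u\text{ is isolated}\}}{\mathbb P(u\text{ is isolated}\mid\sigma,u)} .$$

It is bounded because expected degrees are bounded. The second density is $\operatorname{avg}_vJ_v$. For $v\ne v'$,

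$$\mathbb E[J_vJ_{v'}\mid\sigma]=\prod_{e\ni v,v'}\mathbb P(e\notin H\mid\sigma)^{-1}=1+O(1/n).$$

The second density therefore has mean one and variance $O(1/n)$. ∎

Fix an $\varepsilon$-optimal field $m$, and let $\omega$ denote its coins and seeds. Let $m^u$ be the output of the same algorithm on $H^u$ with the same $\omega$. Let $\Lambda_u$ be the list of the $r$-sets $e\setminus\{u\}$ with $u\in e\in H$. For $f\in[n]^r$, write $m^u_f=(m^u_v)_{v\in f}\in\mathcal S^r$.

**Lemma 3.4.** *Let $B(\Lambda,c)\in[-1,1]$ be a function of a list $\Lambda$ of $r$-tuples and a label $c$. Suppose that $B$ ignores the order of the list and the order within tuples, and is computable in polynomial time from $(H^u,u,\omega)$. Then*

$$\limsup\Big|\mathbb EB(\Lambda_u,\sigma_u)-\mathbb E\sum_{k\ge0}\sum_c\frac{\pi_ce^{-D_c}}{k!}\operatorname{avg}_{f_1,\dots,f_k}B\big((f_j)_{j\le k},c\big)\prod_{j=1}^kw_c(m^u_{f_j})\Big|\le\eta(\varepsilon),$$

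*where $\eta$ depends only on the model and $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Lists of length greater than $k_0$ contribute at most $\sum_{k>k_0}(\max\psi)^k/k!$ to each expectation. Consider the lengths $k\le k_0$.

With probability $1-o(1)$, the vertex $u$ is not a seed and the label frequencies are $\pi+o(1)$. On this event, condition on $H^u$, $u$, $\omega$ and all labels except $\sigma_u$. The label $\sigma_u$ still has law $\pi$. Given $\sigma_u=c$, the probability that $\Lambda_u$ consists of $k$ given distinct sets $f_1,\dots,f_k$ is

$$(1+o(1))\,e^{-D_c}\binom nr^{-k}\prod_j\psi(c,\sigma_{f_j}).$$

The lists of tuples that repeat a vertex or contain $u$ form an $O(1/n)$ fraction of all lists. So, up to $o(1)$, the pair $(k,c)$ contributes

$$\frac{\pi_ce^{-D_c}}{k!}\,\mathbb E\operatorname{avg}_{f_1,\dots,f_k}B\big((f_j),c\big)\prod_j\psi(c,\sigma_{f_j})$$

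to $\mathbb EB(\Lambda_u,\sigma_u)$.

The expression being averaged is a bounded table in $rk$ vertices, evaluated at their true labels. Replacing these labels by independent draws from $m^u$ turns each factor $\psi(c,\sigma_{f_j})$ into $w_c(m^u_{f_j})$.

Suppose first that $(H^u,\sigma,u)$ had the law of $(H,\sigma,u)$. Treating $u$ as a coin of the algorithm, Lemma 3.2 would bound the expected absolute error of this replacement by $C(k_0)\sqrt\varepsilon+o(1)$. By Lemma 3.3, the true law increases this bound by at most a constant factor. To finish, let $k_0\to\infty$ slowly as $\varepsilon\to0$. ∎

We can now show that a nearly optimal algorithm nearly satisfies the BP equations. Define

$$\tilde m_u=U\big((m^u_f)_{f\in\Lambda_u}\big).$$

Computing this for every vertex takes $n$ calls to $m$ with the same $\omega$. Thus $\tilde m$ is a field.

**Lemma 3.5.** *We have $\limsup\mathbb E|m_u-\tilde m_u|^2\le\varepsilon+4\eta(\varepsilon)$.*

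*Proof.* For a list $\Lambda$, let $y(\Lambda)$ be the output at $u$ when the algorithm $m$ is run, with the same $\omega$, on $H^u$ with the hyperedges $\{u\}\cup f$, $f\in\Lambda$, added. Invalid hyperedges are ignored. Let $U_\Lambda=U((m^u_f)_{f\in\Lambda})$, and apply Lemma 3.4 to

$$B(\Lambda,c)=\tfrac12\,(y(\Lambda)-U_\Lambda)\cdot(e_c-U_\Lambda).$$

For each list, the weighted sum over $c$ in that lemma vanishes, by the definition of $U$. Since $y(\Lambda_u)=m_u$, we obtain

$$\limsup\big|\mathbb E\,(m_u-\tilde m_u)\cdot(e_{\sigma_u}-\tilde m_u)\big|\le2\eta(\varepsilon).$$

On the other hand,

$$\mathbb E|m_u-\tilde m_u|^2=R_n(m)-R_n(\tilde m)+2\,\mathbb E\,(m_u-\tilde m_u)\cdot(e_{\sigma_u}-\tilde m_u),$$

and $R(m)-R(\tilde m)\le\varepsilon$. ∎

*Proof of Theorem 2.1.* Let $\hat\nu$ and $\hat\nu^u$ be the empirical laws of $(m_v)_v$ and $(m^u_v)_v$. Take a sequence $\varepsilon\to0$, with one $\varepsilon$-optimal field for each term. By compactness and a diagonal argument, we may pass to subsequences along which $\hat\nu$ converges in law, first as $n\to\infty$ and then as $\varepsilon\to0$. This defines $\mathcal N$ and the limit $\boldsymbol\nu$. Lemma 3.1 with constant fields shows that $\boldsymbol\nu$ has mean $\pi$ almost surely.

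We show that $\boldsymbol\nu$ is a fixed point. With $u$ random, $m^u$ is a field, and it is $\varepsilon$-optimal by Lemma 3.3. By Lemma 3.1, the expected squared Wasserstein distance between $\hat\nu$ and $\hat\nu^u$ is at most $4\varepsilon+o(1)$.

Let $\varphi$ be a continuous function on $\mathcal S$, and let $\Theta$ be a continuous function of a probability measure on $\mathcal S$. Write $\approx$ for equality in the double limit. Then

$$\mathbb E\,\Theta(\hat\nu)\!\int\!\varphi\,d\hat\nu=\mathbb E\,\Theta(\hat\nu)\varphi(m_u)\approx\mathbb E\,\Theta(\hat\nu^u)\varphi(\tilde m_u)\approx\mathbb E\,\Theta(\hat\nu^u)\!\int\!\varphi\,dT\hat\nu^u\approx\mathbb E\,\Theta(\hat\nu)\!\int\!\varphi\,dT\hat\nu .$$

The first approximation uses Lemma 3.5 and the Wasserstein bound. The second is Lemma 3.4 combined with (1). The third uses the Wasserstein bound again.

It follows that $\mathbb E\,\Theta(\boldsymbol\nu)\int\varphi\,d(\boldsymbol\nu-T\boldsymbol\nu)=0$. Choose $\Theta(\nu)=\int\varphi\,d(\nu-T\nu)$, and let $\varphi$ run through a countable dense set. This gives $T\boldsymbol\nu=\boldsymbol\nu$ almost surely.

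Next let $\tau$ be the output of a seeded algorithm. Lemma 3.1 with $z_v=e_{\tau_v}$ gives

$$\limsup\mathbb E\big|\mathrm{acc}(\tau)-\operatorname{avg}_vm_v(\tau_v)\big|\le\sqrt\varepsilon .$$

The last average is at most $V(\hat\nu)$, with equality when each $\tau_v$ maximises $m_v$. Markov's inequality and the portmanteau theorem now prove (1) and (2).

For (3), choose the subsequences for both models at once. Obtain $H$ from $H'$ by keeping each hyperedge with probability $\rho$. Let $m$ and $m'$ be $\varepsilon$-optimal for the respective models, and take joint limits of their empirical laws. For a smooth convex $\varphi$,

$$\operatorname{avg}_v\big[\varphi(m'_v)-\varphi(m_v)\big]\ge\operatorname{avg}_v\nabla\varphi(m_v)\cdot(e_{\sigma_v}-m_v)-\operatorname{avg}_v\nabla\varphi(m_v)\cdot(e_{\sigma_v}-m'_v).$$

An algorithm given $H'$ can generate $H$, so $\nabla\varphi(m_v)$ is a field in both models. By Lemma 3.1, both terms on the right are $O(\sqrt\varepsilon)+o(1)$ in $L^1$. Hence $\int\varphi\,d\boldsymbol\nu'\ge\int\varphi\,d\boldsymbol\nu$ almost surely. A countable dense family of such $\varphi$ gives $\boldsymbol\nu\preceq\boldsymbol\nu'$. ∎

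## 4 Building blocks for proving Theorem 2.2

In this section all laws live on $[-1,1]$ and have mean zero. They need not be symmetric. If $\nu\preceq\nu'$, there is a martingale coupling $(m,m')$, and under it $\mathbb E(m'-m)^2=X(\nu')-X(\nu)$. Taylor's formula then gives

$$\Big|\int g\,d(\nu'-\nu)\Big|\le\tfrac12\|g''\|_\infty\,\big(X(\nu')-X(\nu)\big).\tag{5}$$

With $Z$ a standard Gaussian, define

$$F(y)=\mathbb E\tanh(y+\sqrt yZ),\qquad\xi(x)=\frac{(1+x)^r-(1-x)^r}{2r},\qquad G_s(x)=F(s\xi(x)).$$

The function $F$ is smooth on $[0,\infty)$ and satisfies the standard identities

$$F'(y)=\mathbb E\operatorname{sech}^4(y+\sqrt yZ),\qquad 1-F(y)=\mathbb E\operatorname{sech}^2(y+\sqrt yZ)=e^{-y/2}\,\mathbb E\operatorname{sech}(\sqrt yZ).$$

Hence $F(y)=y-y^2+O(y^3)$ and $0<F'\le1-F\le e^{-y/2}$.

The approximation $X(T\nu)\approx G_s(X(\nu))$ at large degree is due to Gu and Polyanskiy [11], following Sly [18]. To count fixed points we need a version for increments, with a relative error.

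**Lemma 4.1.** *Fix $d$, and let $s\le2$ and $|\lambda|$ be small. If $\nu\preceq\nu'$ have second moments $x\le x'$, then*

$$X(T\nu')-X(T\nu)=G_s(x')-G_s(x)+O\big(|\lambda|\,x'(x'-x)\big),\tag{6}$$

*with a constant depending only on $d$. In particular, comparison with the trivial law gives*

$$X(T\nu)=G_s(x)+O(|\lambda|x^2).\tag{7}$$

*Proof.* Put $D=\alpha/r=s/(r\lambda^2)$ and

$$\zeta_\pm=\lambda\Big(\prod_{i=1}^r(1\pm m_i)-1\Big),\qquad\ell=\log\frac{1+\zeta_+}{1+\zeta_-}.$$

Then $w_\pm=D(1+\zeta_\pm)$. Under $\nu^{\otimes r}$ we have $\mathbb E\zeta_\pm=0$ and $D\,\mathbb E(\zeta_+-\zeta_-)^2=4s\xi(x)$.

Given that the root label is $+1$, its log-likelihood ratio is the sum of $\ell$ over a Poisson process of intensity $w_+\,d\nu^{\otimes r}$. Let $L_t$ be the same sum for the intensity $w_+\,d[(1-t)\nu^{\otimes r}+t\nu'^{\otimes r}]$. Put $\phi(L)=\tanh(L/2)$. Then $X(T\nu)$ is the average of $\mathbb E\phi(L_0)$ and its counterpart with $\zeta_+$ and $\zeta_-$ exchanged. The same holds for $X(T\nu')$ with $L_1$.

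Let $y_t=s[(1-t)\xi(x)+t\xi(x')]=O(x')$. By Taylor expansion, the Lévy measure of $L_t$ has first moment $2y_t(1+O(\lambda))$, second moment $4y_t(1+O(\lambda))$, and third absolute moment $O(|\lambda|y_t)$.

Let $\|g\|$ denote the largest supremum norm among $g',g'',g'''$. Comparing the generator of the compound Poisson process with that of a Brownian motion with drift gives

$$\mathbb Eg(L_t)=\mathbb Eg(2y_t+2\sqrt{y_t}Z)+O(|\lambda|x'\|g\|).$$

Set $g_t(\cdot)=\mathbb E\phi(L_t+\cdot)$. Applying the last estimate to translates of the derivatives of $\phi$, we get

$$2\big(g_t'(0)+g_t''(0)\big)=F'(y_t)+O(|\lambda|x'),\qquad\|g_t-\phi\|=O(x').\tag{8}$$

For smooth $g$, define the remainder $Q_g(m_1,\dots,m_r)$ by

$$w_+\big(g(\ell)-g(0)\big)=Dg'(0)(\zeta_+-\zeta_-)+\frac D2\big(g'(0)+g''(0)\big)(\zeta_+-\zeta_-)^2+Q_g .$$

This is a Taylor expansion to second order in $(\zeta_+,\zeta_-)$. So $Q_g$ is linear in $g$, and its second derivatives in the $m_i$ are $O(D|\lambda|^3\|g\|)=O(|\lambda|\|g\|)$. Differentiating in the Poisson intensity gives

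$$\frac{d}{dt}\mathbb E\phi(L_t)=2\big(g_t'(0)+g_t''(0)\big)(y_1-y_0)+\int\big(Q_{g_t-\phi}+Q_\phi\big)\,d\big(\nu'^{\otimes r}-\nu^{\otimes r}\big).$$

By (8), the first term integrates over $t\in[0,1]$ to $G_s(x')-G_s(x)$, with the error allowed in (6). For the term $Q_{g_t-\phi}$, change the law of one coordinate at a time and use (5) and (8). Its contribution is $O(|\lambda|x'(x'-x))$.

It remains to treat $Q_\phi$. Its average over the two root labels is

$$\bar Q=-\frac D4\,\frac{(\zeta_+-\zeta_-)^2(\zeta_++\zeta_-)}{2+\zeta_++\zeta_-}.$$

The derivatives of $\bar Q$ up to order four are $O(|\lambda|)$. Also, $\zeta_++\zeta_-=0$ whenever at most one $m_i$ is nonzero. Thus $\partial_i^2\bar Q$ vanishes when all coordinates other than $m_i$ vanish.

These other coordinates have mean zero and second moment at most $x'$. By Taylor's formula, the expectation of $\partial_i^2\bar Q$ over them is $O(|\lambda|x')$, uniformly in $m_i$. Applying (5) to one coordinate at a time completes the proof. ∎

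Put $\gamma_s(x)=G_s(x)/x$, with $\gamma_s(0)=s$, and put $\bar x=2/d^2$.

**Lemma 4.2.** *For all sufficiently large $d$ and all $s\in I$, the following hold.*

*(a) We have $\gamma_s(\bar x)<1$. If $s\ge1$, then $\gamma_s\ge3/4$ and $\gamma_s'\le-1/4$ on $[0,\bar x]$.*

*(b) The equation $G_s(x)=x$ has exactly one root $x_s$ in $[\bar x,1/2]$. It satisfies $G_s'(x_s)>1$ and decreases with $s$.*

*(c) On $[1/2,1]$ we have $G_s\ge1-2^{-d-1}$ and $G_s'\le1/2$.*

*Proof.* The polynomial $\xi(x)/x=1+\frac{(d-2)(d-3)}6x^2+\cdots$ has nonnegative coefficients. On $[0,\bar x]$ it equals $1+o(1)$ and has derivative $d^2x/3+o(1)$ as $d\to\infty$.

(a) For $s\ge1$, the expansion of $F$ gives $\gamma_s'(x)=-1+d^2x/3+o(1)$, uniformly on $[0,\bar x]$. This proves the two bounds. Integrating gives

$$\gamma_s(\bar x)\le1+d^{-2}\big(1-2+\tfrac23+o(1)\big)<1 .$$

For $s<1$, use that $\gamma_s$ increases with $s$.

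(b) On $[0,1/2]$, the function $\gamma_s-1$ is a smooth positive multiple of

$$h_s(x)=s\,\frac{\xi(x)}x-\frac{F^{-1}(x)}x .$$

The last term is smooth and does not depend on $d$. The first has second derivative at least $(d-2)(d-3)/(3d)$. So $h_s$ is strictly convex for large $d$. Since $h_s(\bar x)<0<h_s(1/2)$, it has exactly one root between these points, and its slope there is positive. The root decreases with $s$ because $h_s$ increases with $s$.

(c) Here $s\xi(x)\ge\xi(1/2)/d\ge1.4^d$ and $s\xi'(x)\le2^d$. Now use $F'\le1-F\le e^{-y/2}$. ∎

*Proof of Theorem 2.2.* Fix $d$ as in Lemma 4.2, and then take $|\lambda|$ small. Each smallness condition on $\lambda$ below is uniform in $s\in I$.

(1) Every nontrivial law $\nu$ dominates $\nu_\delta$ for small $\delta$. Indeed, for laws with mean zero, the relation $\nu_\delta\preceq\nu$ says that $\int|m-t|\,d\nu\ge\max(|t|,\delta)$ for all $t$. This holds when $\delta\le\min_t\int|m-t|\,d\nu$. Since $T$ preserves the order, the last assertion of (1) follows from the first.

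Suppose that $s\le1$. By (7) and Lemma 4.2(a), with $\gamma_s\le\gamma_1$, we have $X(T\nu)\le x(1-x/8)$ whenever $x=X(\nu)\le\bar x$. So $T^t\nu_\delta$ tends to the trivial law, and no nontrivial fixed point has $X\le\bar x$.

Suppose that $s>1$. For $x=X(\nu)\le\bar x$, the same estimates give $x/2\le X(T\nu)\le\bar x$. Since $\gamma_s(0)>1$, there is $x_0\in(0,\bar x)$ such that $X(T\nu)\ge x$ whenever $x\le x_0$. Thus $T$ maps the compact convex set $\{\nu:x_0/2\le X(\nu)\le\bar x\}$ into itself. By Schauder's theorem it has a fixed point there.

Now let $\nu$ be any fixed point with $x^*=X(\nu)\in(0,\bar x]$. By (7), $\gamma_s(x^*)=1+O(|\lambda|x^*)$. Take $\delta$ with $\nu_\delta\preceq\nu$. Then $T^t\nu_\delta\preceq\nu$, so $x^{(t)}:=X(T^t\nu_\delta)\le x^*$. If $x^{(t)}\le x^*/2$, then (7) and Lemma 4.2(a) give

$$\frac{x^{(t+1)}}{x^{(t)}}\ge\gamma_s(x^*)+\frac{x^*}8-O(|\lambda|x^*)\ge1+\frac{x^*}{16}.$$

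If $x^{(t)}\ge x^*/2$, use (6) and the identity

$$G_s(x^*)-G_s(x)=\gamma_s(x^*)(x^*-x)+x\big(\gamma_s(x^*)-\gamma_s(x)\big)$$

to obtain

$$x^*-x^{(t+1)}\le\Big(1-\frac{x^*}{16}\Big)\big(x^*-x^{(t)}\big).$$

Hence $x^{(t)}\to x^*$, and the martingale coupling shows that $T^t\nu_\delta\to\nu$. Any two such fixed points dominate a common $\nu_\delta$, so they coincide. This proves (1). It also shows, for every $s\in I$, that a fixed point with $X\le\bar x$ is trivial or equal to $\nu_{\rm BP}$.

(2) The uniform law $\nu_1$ on $\{\pm1\}$ dominates every law. So $T^t\nu_1$ decreases to a fixed point $\nu_{\rm top}$ that dominates all fixed points. By (7) and Lemma 4.2(c), every iterate has $X\ge1-2^{-d}$.

If a fixed point $\nu$ has $X(\nu)\ge1/2$, then (6) gives

$$X(\nu_{\rm top})-X(\nu)\le\big(\tfrac12+O(|\lambda|)\big)\big(X(\nu_{\rm top})-X(\nu)\big).$$

The two second moments are therefore equal, and the martingale coupling gives $\nu=\nu_{\rm top}$.

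(3) Put $x=X(\nu)$ and $x'=X(\nu')$, so that $\bar x<x\le x'$. By (2), it suffices to rule out $x'<1/2$.

Suppose that $x'<1/2$. By (7), Lemma 4.2(b) and compactness, $x=x_s+o(1)$ and $x'=x_{s'}+o(1)$ as $\lambda\to0$, uniformly in $s$ and $s'$. Since $x_{s'}\le x_s$, both $x$ and $x'$ equal $x_s+o(1)$. So $G_s'$ exceeds one by a fixed margin on $[x,x']$. Writing $T_s$ for density evolution at $s$, we obtain from (6)

$$X(T_s\nu')\ge X(T_s\nu)+(x'-x)=x'=X(T_{s'}\nu').$$

However, the observation defining $T_{s'}\nu'$ is the one defining $T_s\nu'$ together with further Poisson hyperedges. Since $\nu'$ is nontrivial and $\lambda\ne0$, these change the posterior with positive probability. Hence $X(T_{s'}\nu')>X(T_s\nu')$, a contradiction. ∎

## 5 Discussion on non-reconstruction by efficient algorithms

The computational form of the conjecture in [1, 22] asserts that $\kappa_{\rm P}=0$ below the threshold. Our results show that it cannot fail narrowly.

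**Corollary 5.1.** *Consider the two-block model.*

*(1) For each $d\ge3$ there is $\epsilon(d)>0$ such that, for all distinct $a,b>0$ with $\beta^2\le\alpha$, either $\kappa_{\rm P}=0$ or $\kappa_{\rm P}\ge\epsilon(d)$.*

*(2) Let $d\ge d_0$ and $0<|\lambda|\le\lambda_0(d)$. Either $\kappa_{\rm P}=0$ for every $s<1$, or $\kappa_{\rm P}=\kappa_*\ge1-2^{-d}$ for some $s<1$.*

*Proof.* (1) We use Gu and Pandey [10, Theorem 7]. There is $\epsilon(d)>0$ such that, when $s\le1$, density evolution takes every symmetric law with $X\le\epsilon(d)$ to the trivial law in the limit.

Let $\nu$ be a fixed point. Replace $m$ by its sign with probability $|m|$, and by $0$ otherwise. This produces a symmetric law that dominates $\nu$ and has second moment $O(\nu)$. So a fixed point with $O(\nu)\le\epsilon(d)$ is trivial. Now apply Theorem 1.1.

(2) Suppose that $\kappa_{\rm P}(s)>0$ for some $s<1$. By Lemma 2.3 we may assume that $s>1/d$. Then $s_c\le s<1$ in Theorem 1.2. ∎

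For large $d$ and large degree, the conjecture for $s<1$ is therefore equivalent to the seemingly much weaker statement that $\kappa_{\rm P}<1-2^{-d}$ for all $s<1$.

We have not shown that $s_c\ge1$. Doing so would give a superpolynomial lower bound for an explicit estimation problem. An argument valid relative to every oracle, as ours is, cannot give it, because $s_c=1/d$ relative to an oracle for exhaustive search.

## 6 Conclusion

In the two-block HSBM, and in all the block models of Section 1.1 when $O(\log n)$ random labels are revealed, the optimal polynomial-time accuracy is that of a fixed point of density evolution. This reduces the possible performances of efficient algorithms to the solutions of an explicit equation. For two blocks, large hyperedges and large degree, in the range of Theorem 1.2, only two outcomes remain away from one critical value: the overlap of belief propagation and the information-theoretic optimum.

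It remains to classify the fixed points for moderate $d$, for small degree and for many communities. It would also be useful to remove the seeds from general models, and to decide what happens at $s=s_c$.
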